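\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\title{Trimmed Poisson-Dirichlet Distributions\\ and Gibrat's Law with Exceptions}
\author{Claude}
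\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each period, multiply the atoms of a random discrete distribution by independent copies of a random variable $W$, remove or insert a finite number $M$ of atoms by an arbitrary non-anticipating rule, and renormalise. Assume that the system is stationary and ergodic, that $M$ and the growth factor of the total mass have finite $\log^+$ moments, and that the atoms do not decay faster than every power of their rank. When $W$ has a moment of order greater than $1$ and $\log W$ is nonlattice, we show that Zipf's law holds with exponent $1/\alpha$, for some $\alpha\in(0,1)$. If also $\log W$ is spread out or $\PP(W=0)>0$, then the whole sequence left after trimming the $r$ largest atoms is within $o(1)$, in total variation, of the $\PD_\alpha^{(r)}$ distribution of Ipsen and Maller as $r\to\infty$. This extra condition is necessary for the conclusion to hold for all rules. For the rule which deletes the $m\ge1$ largest atoms in each period there is exactly one equilibrium for each $\alpha\in(0,1)$, and for lognormal $W$ the distance is of exact order $r^{-1/2}\log r$.
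\end{abstract}

\section{Introduction}\label{intro}

Poisson-Dirichlet distributions are standard models for ranked proportions which follow a power law, such as market weights, word frequencies and the Gibbs weights of spin glasses. \cite{PY} give an extensive account of their theory.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process and let $0<\alpha<1$. The $\Gamma_k^{-1/\alpha}$ are the ordered jumps of a stable subordinator on $[0,1]$, and after division by their sum they have the $\PD_\alpha$ distribution of \cite{King}. \cite{IM} omit the $r$ largest jumps before normalising, and call the result $\PD_\alpha^{(r)}$. They propose it as a robust model for data in which a few leading terms behave aberrantly. Our purpose is to find out when this proposal is justified.

There is a well known dynamical reason for expecting $\PD_\alpha$ itself. Suppose all atoms obey {\it Gibrat's law}: in each period they are multiplied by independent copies of one random variable $W$. Then, under regularity conditions, the stationary laws of the proportions are the mixtures of $\PD_\alpha$ distributions. This is due to \cite{RA} and \cite{Arg}; see also \cite{Lig}, \cite{AA} and \cite{Shk}. These results allow no exceptions. Large firms, however, are taxed, merged, broken up and rescued. Moreover, a firm which has been interfered with does not stay at the top. It typically drifts down the ranks, so that in equilibrium infinitely many atoms may have been inserted, moved or removed. No amount of trimming gets rid of all of these.

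We prove that trimming nevertheless works. In each period we allow $M$ exceptions to Gibrat's law, at any ranks, chosen with full knowledge of the past and present. We consider stationary ergodic systems in which $M$ and the growth factor of the total mass have finite $\log^+$ moments, and in which the ranked proportions $V_k$ do not decay faster than every power of $k$. Assume $\EE W^p<\infty$ for some $p>1$, with $\log W$ nonlattice. Theorem \ref{main} shows that $V_k\sim Lk^{-1/\alpha}$ for some $\alpha\in(0,1)$. If in addition $\log W$ is spread out, or $\PP(W=0)>0$, it shows that the trimmed and renormalised sequence ${}^{(r)}V$ satisfies
\[
\dtv\big({}^{(r)}V,\ \PD_\alpha^{(r)}\big)\to0,\quad\text{as } r\to\infty .
\]
Equivalently, all but finitely many of the $V_k$ can be taken to be {\it exactly} the ordered jumps of a stable subordinator, up to a common factor.

Theorem \ref{trim} treats the case when the exception is itself a trimming, carried out in every period. We find all equilibria with power-law decay and, for a class of $W$ containing the lognormal, the exact order of the above distance. Applications are discussed in Section \ref{dis}. The Appendix shows that the additional condition on $W$ is necessary, and that the moment of $\log^+M$ cannot be replaced by moments of lower order.

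\section{Multiplicative Growth with Exceptions}\label{sec2}

Let $\nabla$ be the set of sequences $v_1\ge v_2\ge\cdots>0$ with sum $1$. For $v\in\nabla$ put
\[
{}^{(r)}v:=\Big(\frac{v_{r+k}}{\sum_{i>r}v_i}\Big)_{k\ge1},\qquad
\alpha(v):=\inf\Big\{s>0:\sum_k v_k^s<\infty\Big\}.
\]
We call $\alpha(v)\in[0,1]$ the {\it index} of $v$. It equals $\limsup_{x\to\infty}x^{-1}\log\#\{k:v_k\ge e^{-x}\}$, and it vanishes just when $v_k$ decays faster than every power of $k$. We write $\dtv$ for the total variation distance between two laws, or between the laws of two random elements. The constants $c,C\in(0,\infty)$ may change from line to line.

Throughout, $W\ge0$ is a random variable with $\PP(W>0)>0$ such that
\begin{equation}\label{W}
\EE W^p<\infty\ \text{ for some } p>1,\quad\text{and}\quad \log W \text{ is nonlattice, given } W>0.
\end{equation}
Nonlattice means not concentrated on any set $a+h\Z$. Let $S_n$ be a sum of $n$ independent copies of $\log W\in[-\infty,\infty)$. When $W>0$ a.s., we call $\log W$ {\it spread out} if the law of some $S_n$ has a nonzero absolutely continuous part.

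The function $\kappa(s):=\log\EE W^s$ is smooth and strictly convex on $(0,p)$, with $\kappa(0+)\le0$. Hence $I(s):=s\kappa'(s)-\kappa(s)>0$, and $\kappa(s)/s$ is strictly increasing. Its limit at $0$ is $\EE\log W\in[-\infty,\infty)$. We need the theorem of \cite{Pet}: uniformly for $s$ in compact subsets of $(0,p)$,
\begin{equation}\label{pet}
\PP\big(S_n>n\kappa'(s)\big)=\frac{(1+o(1))\,e^{-nI(s)}}{s\sqrt{2\pi n\kappa''(s)}},\quad\text{as } n\to\infty .
\end{equation}
When $\PP(W=0)>0$, this follows by conditioning on $S_n>-\infty$.

\subsection{Equilibria and their Growth Rates}\label{ssEq}

\begin{definition}\label{def}
An {\rm equilibrium} is a stationary ergodic sequence $(V(n),W(n),A_n,B_n)_{n\in\Z}$, with natural filtration $(\FF_n)$, which has the following properties.

{\rm (i)} $V(n)\in\nabla$, and $W(n)=(W_k(n))_{k\ge1}$ consists of independent copies of $W$, independent of $\FF_{n-1}$.

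{\rm (ii)} $A_n$ is a finite subset of $\N$ and $B_n$ is a finite list of positive numbers.

{\rm (iii)} From the list $(V_k(n-1)W_k(n))_{k\ge1}$, discard the zeros, remove the entries with $k\in A_n$, and insert the entries of $B_n$. Let $G_n$ be the sum of the new list. Dividing it by $G_n$ and ranking gives $V(n)$.

{\rm (iv)} With $M_n:=|A_n|+|B_n|$, we have $\EE\log^+M_0<\infty$ and $\EE\log^+G_0<\infty$.
\end{definition}

\begin{remark}
Nothing else is assumed about $A_n$ and $B_n$. They may depend on the entire past, on $W(n)$, and on extra randomness. A change in the size of an atom is a removal together with an insertion. Ergodicity is only a convenience. Invariant events belong to $\bigcap_n\FF_n$ up to null sets, so the ergodic components of a stationary sequence satisfying (i)--(iv) are equilibria.
\end{remark}

\begin{remark}
Earlier work on exceptional leaders concerns particular rules. For the Brownian Atlas model, in which the leader has an extra drift, \cite{PP} and \cite{ST} found stationary laws with independent exponential gaps, and \cite{BB} proved that these are extremal. \cite{VGS} obtain $\PD_\alpha^{(r)}$, with real $r>-1$, as a stationary law when atoms do not grow and the leader is deleted at a different rate from the rest. Those results rest on explicit formulae, which are not available under Definition \ref{def}.
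\end{remark}

Fix an equilibrium and write $V:=V(0)$. If $\sum_kV_k(n-1)^s<\infty$, with $s\le1$, then $\sum_kV_k(n)^s<\infty$ a.s. Thus $\alpha(V(n))$ is nonincreasing in $n$, and so it is a constant $\alpha$, the index of the equilibrium. Define $b_0=0$ and $b_n-b_{n-1}=\log G_n$. The ergodic theorem gives, a.s.\ as $|n|\to\infty$,
\begin{equation}\label{erg}
b_n/n\to g:=\EE\log G_0\in[-\infty,\infty),\qquad M_n\le e^{o(|n|)} .
\end{equation}

We regard the atom $V_k(n)$ as a {\it real particle} at position $b_n+\log V_k(n)$. Ties are broken by a fixed rule, so that particles can be followed through time. A particle whose multiplier is zero dies. A removed particle continues to move as a {\it ghost}: at time $n$, the $i$th particle removed at time $n-j$ uses the multiplier $W'_{j,i}(n)$. Here the $W'_{j,i}(n)$ are copies of $W$, independent of each other and of the equilibrium. Adjoin those with time index at most $n$ to $\FF_n$. The enlarged system is still stationary and ergodic. At each step, distinct particles use distinct fresh multipliers, whose labels are determined by the past. Therefore,
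\begin{quote}
given $\FF_n$, the particles present at time $n$, real or ghost, go on to perform independent random walks with steps distributed as $\log W$.
\end{quote}
Say that a particle is {\it launched} at time $n$ if it is inserted or removed then. Call it {\it ancestral} if it was never inserted. Let $\zeta_n$ be the configuration of living ancestral particles, real or ghost, at time $n$. It differs from the real configuration only by launched particles.

\begin{proposition}\label{growth}
{\rm (i)} Suppose $g>\EE\log W$. Then there is a $C$ such that, a.s.\ for all large $x$, no particle launched before time $-Cx$ lies above $-x$ at time $0$. Consequently, at time $0$ at most $e^{o(x)}$ launched particles lie above $-x$.

{\rm (ii)} If $\PP(W=0)>0$, then a.s.\ for all large $j$ the particles launched at time $-j$ are dead at time $0$.

{\rm (iii)} We have $\alpha>0$ if and only if $g>\EE\log W$ and, with positive probability, some atom of $V$ is ancestral. In that case $\zeta_0$ is a.s.\ infinite and $g=\kappa(\alpha)/\alpha$.
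\end{proposition}

\pf{Proposition \ref{growth}}
(i) Let $H_n$ be the highest position of a launch at time $n$, with $H_n=-\infty$ if there is none. Then
\[
H_n\le b_{n-1}+\log^+G_n+\log^+\sum_kV_k(n-1)W_k(n).
\]
The last two terms are stationary and integrable, so
\begin{equation}\label{height}
H_{-j}\le -gj+o(j),\quad\text{a.s., as } j\to\infty.
\end{equation}
Choose $s\in(0,1)$ and $g'$ with $\kappa(s)/s<g'<g$. Chernoff's bound gives $\PP(S_j>g'j)\le e^{-cj}$. So the probability that $M_{-j}\le e^{cj/2}$ and that some particle launched at time $-j$ rises by more than $g'j$ in the next $j$ steps is at most $e^{-cj/2}$. By Borel--Cantelli, \eqref{erg} and \eqref{height}, for all large $j$ these particles lie below $-(g-g')j/2$ at time $0$. This proves the first assertion. The second follows from $\sum_{0\le j\le Cx}M_{-j}\le e^{o(x)}$.

(ii) Use the same Borel--Cantelli argument, with $\PP(S_j>-\infty)=\PP(W>0)^j$.

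(iii) We first show that $\alpha>0$ implies $g\ge\kappa(\alpha)/\alpha$. Take $0<s<s'<\alpha$ and put $x_n=nI(s)/s$. For all $n$ in an infinite $\FF_0$-measurable set, at least $e^{s'x_n}$ real particles lie in $[-x_n,0]$ at time $0$. Given $\FF_0$, the number of them which rise by more than $n\kappa'(s)$ in $n$ steps is binomial. By \eqref{pet}, its mean is at least $\exp\{(s'/s-1)nI(s)-o(n)\}$. By Chebyshev's inequality and Borel--Cantelli, the number itself exceeds $e^{cn}$ for all large $n$ in the set. Only $e^{o(n)}$ particles are removed at times $1,\ldots,n$, so one of these particles is still real at time $n$. Hence
\[
b_n\ge n\kappa'(s)-x_n=n\kappa(s)/s\quad\text{infinitely often.}
\]
Letting $s\uparrow\alpha$ gives $g\ge\kappa(\alpha)/\alpha>\EE\log W$. Part (i) now applies, and since $\alpha>0$ it shows that infinitely many atoms of $V$ are ancestral.

Next suppose that $g>\EE\log W$ and $\PP(\zeta_0\ne\emptyset)>0$. The events $\{\zeta_n\ne\emptyset\}$ decrease with $n$, so by stationarity and ergodicity they have probability $1$. For $s\in(\alpha,p)$, Part (i) shows that
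\[
Z_n(s):=\sum_{x\in\zeta_n}e^{sx}\in(0,\infty).
\]
Since $\log Z_n(s)-sb_n$ is stationary, $n^{-1}\log Z_n(s)\to sg$ in probability. Also $\EE(Z_n(s)\mid\FF_0)=Z_0(s)e^{n\kappa(s)}$. Markov's inequality gives $g\le\kappa(s)/s$. Letting $s\downarrow\alpha$ excludes $\alpha=0$ and gives $g\le\kappa(\alpha)/\alpha$. \halmos

In particular, $\alpha>0$ is automatic when $\PP(W=0)>0$ and $g>-\infty$.

\subsection{The Underlying Poisson Point Process}\label{ssPois}

Let $\Pi_\alpha$ be the law of the Poisson process on $\R$ with intensity $\alpha e^{-\alpha x}\rmd x$, that is, of the points $-\alpha^{-1}\log\Gamma_k$. The ancestral particles obey Gibrat's law without exceptions. The next proposition is therefore a form of the theorem of \cite{RA}, and its proof follows their plan of Poisson approximation and sharp large deviations. We include it because knowing $g$ makes it short under \eqref{W}.

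\begin{proposition}\label{pois}
Suppose $\alpha>0$, and let $z_1(n)\ge z_2(n)\ge\cdots$ be the points of $\zeta_n$. Then $\alpha<1$, the limit $L_n:=\lim_kk^{1/\alpha}e^{z_k(n)}$ exists in $(0,\infty)$ a.s., and $\zeta_n-\log L_n$ has law $\Pi_\alpha$. Moreover $L_n=L_0e^{gn}$.
\end{proposition}

\pf{Proposition \ref{pois}}
Condition on $\FF_0$, write $z_i=z_i(0)$, and put
\[
p_{n,i}(y):=\PP(S_n>y-z_i),\quad \Lambda_n(y):=\sum_ip_{n,i}(y),\quad a_n:=\inf\{y:\Lambda_n(y)\le1\}.
\]
For $s\in(\alpha,p)$ we have $\Lambda_n(y)\le Z_0(s)e^{n\kappa(s)-sy}$. Hence $\Lambda_n((g+\varepsilon)n)\to0$ for every $\varepsilon>0$. For small $\varepsilon$, Chernoff's bound with exponent $\alpha/2$ gives
\begin{equation}\label{null}
\sup_ip_{n,i}\big((g-\varepsilon)n\big)\to0 .
\end{equation}
So $\PP(z_1(n)\le(g-\varepsilon)n\mid\FF_0)\ge\exp\{-2\Lambda_n((g-\varepsilon)n)\}$ for large $n$. But $z_1(n)-b_n$ is stationary, so $z_1(n)/n\to g$ in probability. It follows that $\Lambda_n((g-\varepsilon)n)\to\infty$, and thus $a_n/n\to g$, in probability. Pass to a subsequence along which $a_n/n\to g$ a.s. We claim that, along it,
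\begin{equation}\label{lam}
\Lambda_n(a_n+y)\to e^{-\alpha y},\quad y\in\R .
\end{equation}

Fix a small $\delta>0$ and call $i$ {\it central} if $|(a_n-z_i)/n-\kappa'(\alpha)|\le\delta$. Choose a small $\theta>0$ with $|\kappa'(\alpha\pm\theta)-\kappa'(\alpha)|\le\delta/4$, and take $s\in(\alpha,\alpha+\theta/2)$. If $i$ is not central and $n$ is large, then $w:=a_n+y-z_i$ satisfies $|w/n-\kappa'(\alpha)|>\delta/2$. Let $t=\alpha\pm\theta$, with the sign of $w/n-\kappa'(\alpha)$. By convexity,
\[
\log p_{n,i}(a_n+y)\le n\kappa(t)-tw\le n\kappa(s)-sw+(t-s)(n\kappa'(t)-w)\le n\kappa(s)-sw-n\theta\delta/8 .
\]
So the noncentral terms contribute at most $Z_0(s)\exp\{n(\kappa(s)-sg-\theta\delta/8)+o(n)\}$ to $\Lambda_n(a_n+y)$. As $\kappa(\alpha)=\alpha g$, this tends to $0$ when $s$ is close to $\alpha$.

For fixed $y,y'$, formula \eqref{pet} shows that $p_{n,i}(a_n+y)/p_{n,i}(a_n+y')\to e^{-\alpha(y-y')}$, uniformly over central $i$, as $n\to\infty$ and then $\delta\downarrow0$. Now $\Lambda_n(a_n)\le1<\Lambda_n(a_n+y')$ for $y'<0$. Taking $y'=0$ gives the upper bound in \eqref{lam}, and letting $y'\uparrow0$ gives the lower bound.

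By \eqref{null}, \eqref{lam} and the Poisson limit theorem for independent points, $\zeta_n-a_n$ converges in law to $\Pi_\alpha$, as a point process on $(-\infty,\infty]$. The law of the gaps of $\zeta_n$ does not depend on $n$, so it is the law of the gaps under $\Pi_\alpha$. Since $\Gamma_k/k\to1$, the limit $L_n$ exists, and $\zeta_n-\log L_n$, which is a function of the gaps, has law $\Pi_\alpha$. Proposition \ref{growth}(i) gives $\sum_ke^{z_k}<\infty$, so $\alpha<1$.

Finally, by the displacement theorem, $\zeta_{n+1}-\log L_n$ is Poisson with intensity $e^{\kappa(\alpha)}\alpha e^{-\alpha x}\rmd x$. Thus $L_{n+1}=L_ne^{\kappa(\alpha)/\alpha}=L_ne^g$. \halmos

From now on assume $\alpha>0$, and {\it subtract $\log L_n$ from all positions at time $n$}, keeping the same notation. Positions are then stationary and adapted, each $\zeta_n$ has law $\Pi_\alpha$, and the steps are distributed as $X:=\log W-g$. Write $\tilde S_n:=S_n-gn$ and $\beta:=\alpha/2$. We have $\EE X<0$, and $\EE e^{sX}<1$ for $0<s<\alpha$. Define $\gamma>0$ by
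\[
\EE e^{\beta X}=e^{-\gamma}.
\]
The bound \eqref{height} becomes $H_{-j}\le o(j)$. We call the stationary system $(\zeta_n)_{n\in\Z}$ of independent walks the {\it Poisson system of index $\alpha$}. By the displacement theorem it exists for every $\alpha\in(0,1)$, with $g=\kappa(\alpha)/\alpha$.

\subsection{Trimming and the $\PD_\alpha^{(r)}$ Distribution}\label{ssMain}

The real configuration is a sparse modification of a Poisson process. This alone says nothing about total variation, because the modification can be infinite and is chosen by looking at the process. The next proposition shows that a dense cloud of moving particles can hide one extra point, by passing the surplus along a chain of cells to $-\infty$. The idea is related to the deletion tolerance of perturbed lattices in \cite{PS}, and the proof uses the familiar device of extracting a Bernoulli part from each step.

\begin{proposition}\label{hide}
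Let $\mu$ be a law on $\R$ with $\mu(\rmd x)\ge\rho\,\rmd x$ on $[u,u+4h]$, where $\rho,h>0$. Take a fixed configuration with $N_l<\infty$ points in $K_l:=(-(l+1)h,-lh]$, $l\in\Z$. Move its points by independent steps with law $\mu$, and suppose the result, $\xi$, is a.s.\ locally finite. Let $U$ be independent and uniform on $[0,1]$. Then, for $y\in\R$,
\[
\dtv\big(\xi+\delta_{y+hU},\ \xi\big)\le(2\rho h)^{-1/2}\sum_{l:\,lh>u-y}(1+N_l)^{-1/2}.
\]
\end{proposition}

\pf{Proposition \ref{hide}}
Let $y_l$ be the point of $y+h\Z$ in $[u-lh+h,\,u-lh+2h)$, and put $D_l:=[y_l,y_l+h)$. Then $y=y_{l_0}$ for some $l_0$ with $l_0h>u-y$. A particle starting in $K_l$ lands with density at least $\rho$ on $[u-lh,\,u-lh+3h]$, and this interval contains $D_l\cup D_{l+1}$. So, for $l\ge l_0$, we can realise its step as follows. With probability $2\rho h$ it is {\it mobile}, and lands uniformly on $D_l\cup D_{l+1}$. Otherwise it uses the remainder of its law.

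Condition on which particles are mobile, and on the landing places of all the others. Let $n_l$ be the number of mobile particles from $K_l$, and let $\chi_l$ be the number of these landing in $D_l$. The $\chi_l$ are independent Binomial$(n_l,\frac12)$ variables. The numbers of mobile particles in the target cells are
\[
\chi_{l_0}\ \text{ in } D_{l_0},\qquad \chi_l+n_{l-1}-\chi_{l-1}\ \text{ in } D_l,\ l>l_0 ,
\]
and, given these numbers, the positions are independent and uniform in their cells. Adding a uniform point to $D_{l_0}$ therefore has the same effect as replacing {\it every} $\chi_l$ by $\chi_l+1$. The conditional distance is thus at most
\[
\sum_{l\ge l_0}\dtv(\chi_l+1,\chi_l)=\sum_{l\ge l_0}\max_k\binom{n_l}{k}2^{-n_l}\le\sum_{l\ge l_0}(1+n_l)^{-1/2}.
\]
Since $n_l$ is Binomial$(N_l,2\rho h)$, we have $\EE(1+n_l)^{-1}\le(2\rho h(1+N_l))^{-1}$. Jensen's inequality completes the proof. \halmos

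For $j\ge0$, let $\eta^{(j)}$ be the configuration at time $0$ of the particles which were real at time $-j$, whether or not they were removed later. It is what we would see if the exceptions had stopped after time $-j$. Thus $\eta^{(0)}$ has points $\log(V_k/L_0)$, and each $\eta^{(j)}$ differs from $\eta^{(0)}$ in finitely many points. We compare consecutive $\eta^{(j)}$, as in Lindeberg's method. Each comparison involves only free motion after time $-j$, so the way in which the exceptions were chosen does not matter.

\begin{proposition}\label{hybrid}
Suppose $\alpha>0$, and that $\PP(W=0)>0$ or $\log W$ is spread out. Then $\dtv(\eta^{(j)},\Pi_\alpha)\to0$ as $j\to\infty$.
\end{proposition}

\pf{Proposition \ref{hybrid}}
The configurations $\eta^{(j)}$ and $\zeta_0$ differ only by particles launched at or before time $-j$. If $\PP(W=0)>0$, they are equal for all large $j$, by Proposition \ref{growth}(ii), and we are done. So let $W>0$ and let $\log W$ be spread out. By Proposition \ref{growth}(i),
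\begin{equation}\label{local}
\text{a.s., for each } x,\quad \eta^{(j)}=\zeta_0 \text{ on } (-x,\infty) \text{ for all large } j.
\end{equation}
The convolution of two bounded integrable functions is continuous. Hence there are $J,u,h,\rho$ such that the law of $\tilde S_J$ satisfies the hypothesis of Proposition \ref{hide}.

For a small $\varepsilon>0$, to be fixed below, put
\[
\Ev_j:=\{M_{-i}\le e^{\varepsilon i}\ \text{and}\ H_{-i}\le\varepsilon i\ \text{for all } i\ge j\}\in\FF_{-j}.
\]
These events increase, and $\PP(\Ev_j)\to1$. Let $\Delta_j$ be the total variation distance between the conditional laws of $\eta^{(j)}$ and $\eta^{(j+1)}$ given $\FF_{-j}$. We will show that
\begin{equation}\label{step}
\EE(\Delta_j;\Ev_j)\le Ce^{-cj}.
\end{equation}

Take $j$ large. Call a particle {\it common} if it is real at both times $-j-1$ and $-j$. Let $N_l$ be the number of common particles in $K_l$ at time $-J$. We get $\eta^{(j)}$ from the common particles by adding those inserted at time $-j$, and $\eta^{(j+1)}$ by adding those removed then. Given $\FF_{-j}$, all these particles move independently. So $\Delta_j$ is at most the sum, over the $M_{-j}$ launched particles, of the conditional distance caused by adding that one particle to the common ones.

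Let $Y$ be the position of such a particle at time $0$. Its path contains $\lfloor j/J\rfloor$ disjoint blocks of $J$ steps. Each block sum can be realised so that, with probability $\rho h$, it is drawn uniformly from $[u,u+h]$. Call the particle {\it smooth} if this happens for some block. Using the first such block, we then have $Y=Y'+hU$, with $U$ uniform and independent of $Y'$. Condition also on smoothness, on $Y'$, and on the positions of the common particles at time $-J$, and apply Proposition \ref{hide} to their last $J$ steps. As $Y'\le Y$, the distance caused by adding the particle is at most
\begin{equation}\label{one}
\PP(\text{not smooth})+\PP(Y>y\mid\FF_{-j})+C\sum_{lh>u-y}\EE\big((1+N_l)^{-1/2}\,\big|\,\FF_{-j}\big),
\end{equation}
for any fixed $y$. Take $y=-\delta j$, where $\delta:=\gamma/(4\beta)$, and require $\varepsilon\le\delta$. The first term is $(1-\rho h)^{\lfloor j/J\rfloor}$. On $\Ev_j$ the second is at most $e^{\beta(\varepsilon+\delta)j-\gamma j}\le e^{-\gamma j/2}$.

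For the third term, note that $N_l\ge P_l-R_l$. Here $P_l:=\zeta_{-J}(K_l)$ is Poisson with mean $m_l:=(e^{\alpha h}-1)e^{\alpha lh}$, and $R_l$ counts the particles removed at or before time $-j$ which lie in $K_l$ at time $-J$. If $\varepsilon(1+\beta)<\gamma$, then conditioning on $\FF_{-i}$ for the removals at time $-i$ gives
\[
\EE(R_l;\Ev_j)\le\sum_{i\ge j}e^{\varepsilon i}\,e^{\beta(\varepsilon i+(l+1)h)}\,e^{-\gamma(i-J)}\le Ce^{\beta lh}.
\]
So, for $l\ge0$, the inequalities of Chebyshev and Markov yield
\begin{equation}\label{cell}
\EE\big((1+N_l)^{-1/2};\Ev_j\big)\le\PP\big(P_l<\tfrac12m_l\big)+\PP\big(R_l>\tfrac14m_l,\,\Ev_j\big)+2m_l^{-1/2}\le Ce^{-\beta lh}.
\end{equation}
Altogether,
\[
\EE(\Delta_j;\Ev_j)\le Ce^{\varepsilon j}\big((1-\rho h)^{j/J}+e^{-\gamma j/2}+e^{-\beta\delta j}\big),
\]
which is \eqref{step} when $\varepsilon$ is small enough.

Now let $F$ be a set of configurations defined by their restriction to a half-line $(-x,\infty)$, and put $\phi_i:=\one_F(\eta^{(i)})$. For $n>j$,
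\[
\phi_j\one_{\Ev_j}-\phi_n\one_{\Ev_n}=\sum_{i=j}^{n-1}\Big((\phi_i-\phi_{i+1})\one_{\Ev_i}-\phi_{i+1}\one_{\Ev_{i+1}\setminus\Ev_i}\Big).
\]
Take expectations and let $n\to\infty$, using \eqref{local} and \eqref{step}. We get
\[
\big|\PP(\eta^{(j)}\in F)-\Pi_\alpha(F)\big|\le C\sum_{i\ge j}e^{-ci}+2\PP(\Ev_j^c).
\]
These sets $F$ form a generating algebra, so the bound holds for all measurable $F$. \halmos

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{W}, and let $V$ be the state at time $0$ of an equilibrium with index $\alpha>0$.

{\rm (i)} We have $\alpha<1$ and $\EE\log G_0=\alpha^{-1}\log\EE W^\alpha$, and $k^{1/\alpha}V_k$ converges a.s.\ to a limit $L\in(0,\infty)$.

{\rm (ii)} If $\PP(W=0)>0$ or $\log W$ is spread out, then
\begin{equation}\label{tv}
\lim_{r\to\infty}\dtv\big({}^{(r)}V,\ \PD_\alpha^{(r)}\big)=0 .
\end{equation}
Equivalently, $V$ can be coupled with a unit rate Poisson process $(\Gamma_k)$ so that, a.s., $V_k=L\Gamma_k^{-1/\alpha}$ for all but finitely many $k$.
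\end{theorem}

\pf{Theorem \ref{main}}
(i) By Propositions \ref{growth} and \ref{pois}, the numbers of points of $\eta^{(0)}$ and $\zeta_0$ above $-x$ differ by at most $e^{o(x)}$, and the latter number is asymptotic to $e^{\alpha x}$. Hence $k^{1/\alpha}V_k\to L_0$. The other assertions are contained in those propositions.

(ii) A sequence $v\in\nabla$ is determined by its ratios $(v_{k+1}/v_k)_{k\ge1}$, and trimming one term acts on the ratios as the shift $\sigma$. Under $\PD_\alpha^{(r)}$ the ratios have the law
\[
Q_r:=\bigotimes_{k\ge1}\mathrm{Beta}\big((r+k)\alpha,1\big);
\]
see \citet[Prop.~8]{PY}. The Hellinger affinity of Beta$(a,1)$ and Beta$(b,1)$ is $1-(\sqrt a-\sqrt b)^2/(a+b)$. For fixed $m$, the $k$th factors of $Q_r$ and $Q_{r+m}$ therefore have affinity $1-O((r+k)^{-2})$. So the $Q_r$ are mutually absolutely continuous, by Kakutani's theorem, and
\begin{equation}\label{shift}
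\dtv\big(\PD_\alpha^{(r+m)},\PD_\alpha^{(r)}\big)=O(r^{-1/2}).
\end{equation}

Let $Q$ be the law of the ratios of $V$. By reverse martingale convergence, the distance in \eqref{tv} decreases to the distance between $Q$ and $Q_0$ on the tail $\sigma$-field. This $\sigma$-field is trivial under $Q_0$. It is therefore enough to show that $Q(F)=0$ for each tail event $F$ with $Q_0(F)=0$.

For each $l\ge0$ write $F=\sigma^{-l}F_l$, and set $F^*:=\bigcup_{k,l\ge0}\sigma^{-k}F_l$. Since $Q_l(F_l)=0$, we have $Q_k(F_l)=0$ for all $k$, and so $Q_0(F^*)=0$. The configuration $\eta^{(j)}$ differs from $\eta^{(0)}$ in finitely many points. So the ratios of its ranked, exponentiated points agree with those of $V$ after suitable shifts of both sequences. If the latter are in $F$, the former are in $F^*$. Consequently
\[
Q(F)\le Q_0(F^*)+\dtv(\eta^{(j)},\Pi_\alpha)\to0,\quad\text{as } j\to\infty,
\]
by Proposition \ref{hybrid}. This proves \eqref{tv}.

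By the theorem of \cite{Gold}, two random sequences can be coupled so that they eventually coincide if and only if the total variation distance between their $r$-fold shifts tends to $0$. Applying this to the ratios gives the last statement. \halmos

\subsection{Repeated Trimming}\label{ssRep}

Fix $m\in\N$. Consider the Markov chain on $\nabla$ which, in each period, multiplies the atoms by independent copies of $W$, deletes the $m$ largest, and renormalises. Here $M_n=m$ and $G_n\le\sum_kV_k(n-1)W_k(n)$, so condition (iv) of Definition \ref{def} is automatic.

\begin{theorem}\label{trim}
Assume \eqref{W}.

{\rm (i)} For each $\alpha\in(0,1)$ the chain has exactly one invariant law $\nu_\alpha$ concentrated on sequences of index $\alpha$. The invariant laws concentrated on sequences of positive index are the mixtures of the $\nu_\alpha$.

{\rm (ii)} Suppose also that $W>0$, that $\EE W^{-1}<\infty$, and that $\log W$ has a continuous density. If $V$ has law $\nu_\alpha$, then there are $c,C\in(0,\infty)$ such that, for all large $r$,
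\[
c\,\frac{\log r}{\sqrt r}\le\dtv\big({}^{(r)}V,\ \PD_\alpha^{(r)}\big)\le C\,\frac{\log r}{\sqrt r}.
\]
\end{theorem}

\pf{Theorem \ref{trim}}
(i) {\it Existence.} Take the Poisson system of index $\alpha$. Start with all of $\zeta_{-k}$ at time $-k$, and after each step remove the $m$ highest remaining particles. This operation preserves inclusion of sets. So the set remaining at time $n$ decreases, as $k\to\infty$, to a limit $\eta_n^*\subset\zeta_n$, which is stationary and adapted. Each removal takes place no higher than the top of $\zeta$, and $\EE e^{s\max\zeta_0}=\Gamma(1-s/\alpha)$. By monotone convergence,
\begin{equation}\label{ghost}
\EE\sum_{x\in\zeta_n\setminus\eta_n^*}e^{sx}\le m\,\Gamma(1-s/\alpha)\sum_{j\ge0}(\EE e^{sX})^j<\infty,\quad 0<s<\alpha .
\end{equation}
Hence $\eta_n^*(-x,\infty)\sim e^{\alpha x}$. On each half-line $(-x,\infty)$ the decreasing sets are eventually constant, so $(\eta_n^*)$ obeys the same removal rule. Exponentiating and normalising gives an invariant law $\nu_\alpha$ of index $\alpha$. Also, \eqref{ghost} and Markov's inequality give $\PP(\max\eta_n^*\le-x)\le Ce^{-(\alpha-s)x}$. Therefore
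\begin{equation}\label{top}
\EE e^{-t\max\eta_n^*}<\infty\ \text{ for } 0<t<\alpha,\qquad\text{and}\qquad \max\eta_n^*\ge-o(n)\ \text{ a.s.}
\end{equation}

{\it Uniqueness.} By ergodic decomposition and Theorem \ref{main}(i), we need only consider an equilibrium of index $\alpha\in(0,1)$. Its ancestral particles form a Poisson system, from which we construct $\eta^*$ as above. Its real configuration $\eta_n$ is contained in $\zeta_n$ for every $n$, so $\eta_n\subset\eta_n^*$ by monotonicity. We show that equality holds.

Let $\tau$ and $\tau^*$ be the times at which a particle is removed from $\eta$ and from $\eta^*$, with value $\infty$ if this never happens. Then $-\infty<\tau\le\tau^*$. By stationarity,
\[
\EE\#\{\tau=0,\ \tau^*<\infty\}=\sum_{j\ge0}\EE\#\{\tau=-j,\ \tau^*=0\}=m=\#\{\tau=0\}.
\]
So, a.s., every particle removed from $\eta$ is eventually removed from $\eta^*$.

Suppose $\eta_0^*\setminus\eta_0$ is nonempty, and tag its highest particle. When the tagged particle is removed from $\eta^*$, one of the $m$ particles removed from $\eta$ at that time must stay in $\eta^*$. Pass the tag to the highest such particle, which lies below the old one, and continue. The tag is passed infinitely often, and just before each passage it lies above $\max\eta_n^*$. But it moves by independent copies of $X$ and by downward jumps, and $\EE X<0$. This contradicts \eqref{top}.

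(ii) Let $Y$ be the position at time $0$ of one of the $m$ particles removed at time $-j$. It was launched between $\max\eta_{-j}$ and $\max\zeta_{-j}$. With $\lambda:=\EE e^{-3\alpha X/4}\in(1,\infty)$, it follows from \eqref{top} that
\begin{equation}\label{tails}
\PP(Y>y)\le Ce^{-\beta y-\gamma j},\qquad \PP(Y\le y)\le C\lambda^je^{3\alpha y/4},\qquad y\in\R .
\end{equation}

{\it Lower bound.} Put $y=-\alpha^{-1}\log r$ and $k=\lfloor c\log r\rfloor$, with $c$ small. By \eqref{tails}, outside an event of probability $O(r^{-5/8})$, all particles removed in the last $k$ periods lie above $y$. In that case $\eta_0(y,\infty)\le\zeta_0(y,\infty)-k$. Write $\ell(v):=\lim_ii^{1/\alpha}v_i$, and consider the event $\{v:\log(v_1/\ell(v))\le y\}$. For ${}^{(r)}V$ it has probability $\PP(\eta_0(y,\infty)\le r)$. Under $\PD_\alpha^{(r)}$ it has probability $\PP(\zeta_0(y,\infty)\le r)$. Since $\zeta_0(y,\infty)$ is Poisson with mean $r$, the difference is at least
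\[
\PP\big(r<\zeta_0(y,\infty)\le r+k\big)-O(r^{-5/8})\ge c\,r^{-1/2}\log r .
\]

{\it Upper bound.} Replace the density of $X$ by its infimum on each cell of the grid $h\Z$. This gives a mixture of uniform laws on intervals of length $h$, with total mass $1-q$, where $q\to0$ as $h\downarrow0$. Choose $h$ so small that $q\lambda^2\le1$ and that Proposition \ref{hide} applies to the law of $X$. We use the proof of Proposition \ref{hybrid} with $J=1$, now calling a particle smooth if one of its steps is drawn from this mixture.

Let $j\ge1$. The common particles form $\eta^{(j)}$, and $\eta^{(j+1)}$ has $m$ more, each smooth with probability $1-q^j$. By \eqref{ghost} with $s=\beta$, the bound \eqref{cell} holds without the restriction to $\Ev_j$, uniformly in $j$. Hence \eqref{one} and \eqref{tails} give
\begin{equation}\label{first}
\dtv(\eta^{(j)},\eta^{(j+1)})\le Ce^{-cj}.
\end{equation}
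Let ${}^{(r)}\eta$ denote a configuration $\eta$ without its $r$ highest points. We claim that also
\begin{equation}\label{second}
\dtv\big({}^{(r)}\eta^{(j)},{}^{(r)}\eta^{(j+1)}\big)\le Cr^{-1/2},\quad j\ge1 .
\end{equation}
Put $y=-\alpha^{-1}\log(r/2)$. Replace each of the $m$ extra points $Y$ as follows. If it is smooth, with $Y=Y'+hU$, use $\min(Y',y)+hU$. Otherwise use $y+hU$, with a fresh $U$. By Proposition \ref{hide} and \eqref{cell}, adding the new points changes the law of $\eta^{(j)}$ by at most $Ce^{\beta y}=O(r^{-1/2})$.

Unless some $Y\le y$ is not smooth, the replacement only moves points within $[y,\infty)$. It then leaves ${}^{(r)}\eta^{(j+1)}$ unchanged, provided $\zeta_0[y,\infty)\le r$. This proviso fails with probability at most $2/r$. By H\"older's inequality and \eqref{tails},
\[
\PP(\text{not smooth},\ Y\le y)\le q^{j/3}\big(C\lambda^jr^{-3/4}\big)^{2/3}\le Cr^{-1/2}.
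\]
This proves \eqref{second}.

Sum the smaller of the bounds \eqref{first} and \eqref{second} over $j\ge1$, and use Proposition \ref{hybrid}. We obtain $\dtv({}^{(r)}\eta^{(1)},{}^{(r)}\zeta_0)\le Cr^{-1/2}\log r$. Finally, ${}^{(r)}\eta^{(0)}={}^{(r+m)}\eta^{(1)}$, so \eqref{shift} completes the proof. \halmos

\section{Discussion and Applications}\label{dis}

\cite{IM} were led to recommend trimming by the capital distribution curves of \cite{Sos} and the Zipf plots of \cite{GGJ}. Theorem \ref{main} supplies a mechanism for the first of these. In a stationary market satisfying its hypotheses, we need no model for taxation, mergers, break-ups or rescues in order to know the asymptotic law of the trimmed curve. They affect it only through $\alpha$, which is determined by the growth rate of the market.

Rank-dependent growth is also covered. Suppose the atom of rank $k$ uses a multiplier with law $\mu_k$, where the $\mu_k$ have bounded means and $\sum_k\dtv(\mu_k,W)<\infty$. Couple each multiplier maximally with a copy of $W$, and treat the disagreements as exceptions. Then $\EE M_0$ and $\EE G_0$ are finite. In this example every rank may be aberrant to some degree.

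Because \eqref{tv} is in total variation, it passes to every statistic of the trimmed sequence. For instance, under the hypotheses of Theorem \ref{main}(ii), the point process $\sum_{i\ge1}\delta_{V_{r+i}/V_r}$ is within $o(1)$ of the negative binomial process of \cite{Greg} with parameter $r$ and measure $\alpha x^{-\alpha-1}\one_{\{0<x<1\}}\rmd x$; see \citet[Prop.~2.1]{IM}. The same kind of approximation holds for size-biased permutations, and for partitions sampled from ${}^{(r)}V$, uniformly in the sample size. Tests and confidence sets calibrated under $\PD_\alpha^{(r)}$ have asymptotically correct levels as $r\to\infty$.

The results are asymptotic in $r$. Theorem \ref{main} gives no rate, and the rate in Theorem \ref{trim} is slow, so they do not say that a handful of deletions suffices in a given data set. Nor do we describe the equilibria of index $0$.

\section{Appendix: The Conditions of Theorem \ref{main}}\label{app}

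We show here that the condition on $W$ in Theorem \ref{main}(ii) is necessary, and that the moment condition on $M_0$ is of the right order.

\begin{proposition}\label{sharp}
Assume \eqref{W}.

{\rm (i)} Suppose $W>0$ a.s.\ and $\log W$ is not spread out. For each $\alpha\in(0,1)$ there is an equilibrium of index $\alpha$, with $M_n\equiv1$, such that the law of ${}^{(r)}V$ is singular with respect to $\PD_\alpha^{(r)}$ for every $r$.

{\rm (ii)} Weaken $\EE\log^+M_0<\infty$ in Definition \ref{def} to $\EE(\log^+M_0)^\theta<\infty$ for all $\theta\in(0,1)$. Then, for every $W$, there is a system of positive index in which $x^{-1}\log\#\{k:V_k\ge e^{-x}\}$ a.s.\ has no limit. Both parts of Theorem \ref{main} fail for it.
\end{proposition}

\pf{Proposition \ref{sharp}}
In each case we add particles, moving with steps $X$, to a Poisson system. We let $V(n)$ consist of the ranked values $e^x/T_n$, where $T_n$ is the sum of $e^x$ over all particles at time $n$. The total of $e^x$ over the particles inserted in one period will be bounded, so
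\[
G_n\le\sum_kV_k(n-1)W_k(n)+Ce^{-\max\zeta_{n-1}},
\]
and $\EE\log^+G_0<\infty$. We construct a stationary system and then pass to an ergodic component.

(i) Take the Poisson system of index $\alpha$ and insert one particle at $0$ in each period. Since $\sum_j\EE e^{\beta\tilde S_j}<\infty$, the index is $\alpha$ and $\ell(V)=1/T_0$, where again $\ell(v)=\lim_kk^{1/\alpha}v_k$. There is a Lebesgue null Borel set $F$ which carries the laws of all the $\tilde S_j$. The event
\[
\{v:\ \log(v_k/\ell(v))\in F\ \text{for infinitely many } k\}
\]
is unchanged by trimming. It has probability $1$ for $V$, and probability $0$ under $\PD_\alpha$.

(ii) Take the Poisson system of index $1/4$. Let $t_i=2^{2^i}$, $i\ge1$, and let $a$ be a large constant. Independently for each period and each $i$, with probability $1/t_i$, insert a {\it batch of type $i$}: this consists of $\lceil e^{at_i}\rceil$ particles at position $-2at_i$, whose survivors are removed $t_i$ periods later. Then $\EE(\log^+M_0)^\theta\le C\sum_it_i^{\theta-1}<\infty$. The expected sum of $e^x$ over the type $i$ particles at time $0$ is at most $2e^{-at_i}(\EE e^X)^{t_i}$, as $\EE e^X>1$. For large $a$ this is at most $e^{-t_i}$, so $T_0<\infty$.

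Let $N(x)$ be the number of particles in $[-x,\infty)$ at time $0$. Choose $a_0>0$ with $\PP(X\ge-a_0)\ge e^{-a_0}$, and take $a\ge4a_0$. A batch of type $i$ is present at time $0$ with probability at least $1/2$, independently over $i$. By Chebyshev's inequality and the Borel--Cantelli lemmas,
\[
N\big((2a+a_0)t_i\big)\ge\tfrac12e^{(a-a_0)t_i}\quad\text{for infinitely many } i .
\]
Thus $\limsup_xx^{-1}\log N(x)\ge1/3$.

Now put $x_i=t_i^{3/2}$. Types up to $i$ contribute at most $2it_ie^{at_i}=e^{o(x_i)}$ to $N(x_i)$. The expected contribution of higher types is at most $e^{x_i}\sum_{l>i}e^{-t_l}$, which is summable in $i$ because $t_{i+1}=t_i^2$. Hence $x_i^{-1}\log N(x_i)\to1/4$ a.s. \halmos

\end{document}
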